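# Tight High-Accuracy Bounds for Stationarity Along the Query Path in Nonconvex Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized stochastic nonconvex-strongly-concave minimax optimization with $L$-smooth samples, variance $\sigma^2$, initial gap $\Delta$ and condition number $\kappa$. The DM-HSGD method of Xian et al. makes the squared primal gradient $O(\epsilon^2)$ on average over its run with $O(\kappa^3\epsilon^{-3})$ stochastic gradients. We determine how far this can be improved when the average is taken over the queried points. For $\kappa$ above an absolute constant, $\sigma^2\le L\Delta$, sufficiently small $\epsilon$ and unrestricted dimension, the optimal number of queries is $\Theta(\kappa^2L\Delta\sigma\epsilon^{-3})$. The lower bound holds for all randomized algorithms, even if every sample is strongly concave in the dual variable and may be reused. For concave samples, DM-HSGD attains it after a warm start and retuning, with dual constraints and on directed networks. For nonconcave samples, we attain it with a new method that pairs the current dual point with old primal points. Some such departure is necessary: with nonconcave samples, requiring the dual queries to track the maximizer raises the optimum by a factor $\Theta(\sqrt\kappa)$.

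## 1 Introduction

Consider $n$ workers who jointly solve

$$\min_{x\in\mathbb R^{d_1}}\Phi(x),\qquad \Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad f=\frac1n\sum_{i=1}^n f_i,\qquad f_i=\mathbb E F_i(\cdot\,;\xi^{(i)}),\tag{1}$$

where $f$ is $\mu$-strongly concave in $y$ and $\kappa=L/\mu$. Xian, Huang, Zhang and Huang [1] introduced DM-HSGD for this problem. Their Theorem 1 bounds the average of $\|\nabla\Phi\|^2$ over the whole run, and their Corollary 1 also bounds the distance from $y$ to the maximizer. These guarantees say more than the existence of one good output. They matter whenever a model is in use while it is being trained.

Recent work gives matching $\kappa^{3/2}\epsilon^{-3}$ bounds for producing one output [5, 6, 7]. This leaves the exponent of $\kappa$ for the stronger guarantee between the known values $3/2$ and $3$. We show that it is $2$.

Our contributions follow. They assume smooth samples, bounded variance and sufficiently small $\epsilon$. The lower bounds also need $\kappa$ above an absolute constant and high dimension, and the upper bounds need $\sigma^2\le L\Delta$.

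1. Every randomized algorithm whose queries are $\epsilon$-stationary in mean square needs $\Omega(\kappa^2L\Delta\sigma\epsilon^{-3})$ queries.
2. A new anchored method matches this bound without concavity of the individual samples. It uses exact network averages, and we do not optimize its communication.
3. If the samples are concave in $y$, as in problem (3) of [1], warm-started DM-HSGD also matches it, with linear speedup. Otherwise it attains $\kappa^{5/2}$, which we prove optimal among methods that also track the maximizer.

Section 2 reviews earlier work, Section 3 gives the constructions, Section 4 states the theorems, and Section 5 concludes. Appendix A contains the proofs.

**Table 1: Dependence on $\kappa$ and $\epsilon$ at high accuracy**

| Reference | Guarantee | Queries |
|---|---|---|
| DM-HSGD [1] | average over iterations | $O(\kappa^3\epsilon^{-3})$ |
| [2, 3, 4] | random iterate | $O(\kappa^3\epsilon^{-3})$ |
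| VR-SPDE [5] | one output, game or Moreau stationarity | $O(\kappa^{3/2}\epsilon^{-3})$ |
| [6, 7] | one output, zero-respecting methods | $\Omega(\kappa^{3/2}\epsilon^{-3})$ |
| **This paper** | average over queries | $\Theta(\kappa^2\epsilon^{-3})$ |
| **This paper** | same with tracking, concave samples | $\Theta(\kappa^2\epsilon^{-3})$ |
| **This paper** | same with tracking, general samples | $\Theta(\kappa^{5/2}\epsilon^{-3})$ |

## 2 Related Works

### 2.1 Centralized Minimax Optimization

SREDA [2] and Acc-MDA [3] achieve $O(\kappa^3\epsilon^{-3})$. SAPD+ [8] and VR-SPDE [5] improve the dependence on $\kappa$ for a single output. The closest lower bounds are those of Zhang, Wu and Yang [6] and Song and Xu [7], which extend Arjevani et al. [9]. They assume mean-squared smoothness and zero-respecting algorithms, and they do not charge for intermediate queries. Our criterion is related to the local regret of Hazan, Singh and Zhang [10].

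Our lower bound uses the random rotation and soft projection of Carmon et al. [11]. Its second instance uses a $\sqrt\kappa$ primal-dual coupling like the one in [6]. Our anchored method combines inexact proximal steps [8, 12], random refreshes from PAGE [13], and telescoping estimators from multilevel Monte Carlo [14] and nested variance reduction [15].

### 2.2 Decentralized Minimax Optimization

DM-HSGD combines STORM [16] with gradient tracking, as GT-HSGD [17] does for minimization. Chen, Ye and Luo [4] proposed DREAM, which reduces communication and keeps the $\kappa^3\epsilon^{-3}$ query bound. They also pointed out that the analysis in [1] does not cover its projection step. Our analysis covers that step, with exactly averaged initial trackers. It rests on a discrete version of the squared-velocity Lyapunov function used for primal-dual flows by Feijer and Paganini [18].

## 3 Hard Instances and Algorithms

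### 3.1 Preliminaries

The set $\mathcal Y$ is nonempty, closed and convex. Write $z=(x,y)$, let $P$ project onto $\mathbb R^{d_1}\times\mathcal Y$, and let $y^*(x)$ be the maximizer. For $\tau\in[0,1]$, define

$$\mathcal E_\tau(z)=\|\nabla\Phi(x)\|^2+\tau L^2\|y-y^*(x)\|^2 .$$

A *query* specifies a node, a feasible point, and a sample of that node, either fresh or previously used. It returns the value and gradient of that sample function. An algorithm may choose each query by any randomized rule from all earlier answers at all nodes. It is *$(\epsilon,\tau)$-accurate with $N$ queries* if its first $N$ query points satisfy

$$\frac1N\sum_{t=1}^N\mathbb E\,\mathcal E_\tau(z_t)\le\epsilon^2.\tag{2}$$

The theorem in [1] is stated at network means, whereas (2) charges the local points. Our bound for DM-HSGD holds at both. Our lower bounds concern (2).

We write $a\lesssim b$ or $a=O(b)$ when $a\le Cb$ for an absolute constant $C$. *Small $\epsilon$* means $\epsilon\le\epsilon_0$, where $\epsilon_0$ depends only on $n$, $\tau$ and the parameters in Assumptions 1–5 below.

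### 3.2 The Hard Instances

Define scalar functions by $S(-1)=\Lambda(0)=\psi(0)=\chi(0)=0$ and

$$S'(t)=(1-|t|)_+,\qquad \Lambda'(t)=\max\{-1,\min\{1,2t-1\}\},$$
$$\psi'(t)=-\min\{1,(-t-\tfrac12)_+\},\qquad \chi'(t)=\min\{1,(2-|t|)_+\}.$$

Let $\Gamma(t)=S(t+2)-S(t-2)$. It equals $1$ on $[-1,1]$ and vanishes outside $(-3,3)$.

For $\zeta\in\mathbb R^K$, put $a_k=S(4\zeta_k-3)$, with $a_k=1$ for $k\le0$ and $a_k=0$ for $k>K$. The *clocked chain* is

$$h(\zeta,s)=\Lambda(s)+\sum_{k=1}^K\Big[\psi(\zeta_k)-2S(s-k)a_k-\tfrac18\Gamma(s-k)(a_{k-1}+a_{k+1})S(\zeta_k/2)\Big].$$

For $U\in\mathbb R^{d\times K}$ with orthonormal columns, set

$$h_U(u,s)=h(U^\top\varrho(u),s)+\frac{\|u\|^2}{512},\qquad \varrho(u)=R\,\chi(\|u\|/R)\frac{u}{\|u\|},$$

where $\varrho(0)=0$ and $R$ is a large absolute multiple of $\sqrt K$.

A sample is a vector of independent coins $\xi\in\{\pm1\}^M$ with mean $\theta$. Let $\phi(t)=\cos^2(\pi t/2)$ on $[-1,1]$ and $\phi=0$ elsewhere. Put

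$$\Xi(v)=\sum_{j=1}^M\xi_j\phi(v-j),\qquad \Theta(v)=\mathbb E\,\Xi(v).$$

For $x=(u,s,w)$, $r>0$ and $\nu\in(0,1]$, the two instances are

$$F^a(x,q;\xi)=r^2h_U(u/r,s/r)+qw-\nu q^2-\chi(q)\Xi(s)-(|q|-1)_+^2,$$
$$F^b(x,(p,q);\xi)=r^2h_U(u/r,s/r)+qw-\nu q^2-\chi(q)\Xi(p)-(\sqrt\nu\,p-s)^2.$$

Put $g=1$ in (a) and $g=\nu^{-1/2}$ in (b), and write $v=gs$. In (a), write $p=p^*=v$. Call $\theta$ *valid* if $\|\theta\|_\infty\le\nu/20$.

### 3.3 The Algorithms

Let $A_i(z;\xi)=(\nabla_xF_i,-\nabla_yF_i)$, let $A_i(z)$ be its expectation, and let $A=\frac1n\sum_iA_i$. With mixing matrix $W$, the DM-HSGD updates are

$$\begin{aligned}
g_t^{(i)}&=A_i(z_t^{(i)};\xi_t^{(i)})+(1-\beta)\big(g_{t-1}^{(i)}-A_i(z_{t-1}^{(i)};\xi_t^{(i)})\big),\\
d_t^{(i)}&=\textstyle\sum_jw_{ij}\big(d_{t-1}^{(j)}+g_t^{(j)}-g_{t-1}^{(j)}\big),\\
z_{t+1}^{(i)}&=P\big(\textstyle\sum_jw_{ij}(z_t^{(j)}-\mathrm{diag}(\eta_xI,\eta_yI)d_t^{(j)})\big).
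\end{aligned}\tag{3}$$

All nodes start at $z_0$, and $g_0^{(i)}$ averages $b_0$ samples. Unlike [1], we initialize $d_0^{(i)}=\frac1n\sum_jg_0^{(j)}$. Exact averages can be computed by flooding, because Assumption 4 makes the network strongly connected.

For the new method, normalize $L=1$. The symbol $\mathrm{Av}_m[\cdot]$ denotes an exact network average with $\lceil m/n\rceil$ fresh samples per node. Given primal *anchors* $a^0,\dots,a^J$, set $a^{J+1}=x$ and

$$\hat g_m(x,y)=\mathrm{Av}_m[\nabla F(a^0,y)]+\sum_{l=0}^J\mathrm{Av}_{m/5^l}[\nabla F(a^{l+1},y)-\nabla F(a^l,y)].\tag{4}$$

The batches are independent, and each difference uses the same sample at both points.

**Algorithm 1 (Anchored method)**

*Parameters:* $\varsigma=\epsilon/\sigma$, $J=\lceil\log_5\kappa\rceil$, $T=\lceil\Delta/\epsilon^2\rceil$, a large absolute constant $C_2$, and

$$p_l=3^l\varsigma,\quad m_l=\frac{C_2\kappa^2}{4^l\varsigma^2}\quad(0\le l\le J),\qquad p_*=\kappa\varsigma,\quad m_*=\frac{C_2\kappa}{\varsigma^2},\qquad b=\frac{C_2\kappa}{\varsigma}.$$

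*Initialization:* Run the method of Corollary 1 at accuracy $\epsilon^{2/3}$, and rename a uniformly chosen network mean $z_0$. Set all anchors to $x_0$, $z_{-1}=z_0$, and $g_{-1}=\mathrm{Av}_{m_0}[\nabla F(z_0)]$.

For $k=0,\dots,T-1$:

1. Independently draw $\ell_k=l$ with probability $p_l$ for $l\in\{0,\dots,J,*\}$, and $\ell_k=\varnothing$ otherwise.
2. If $\ell_k=\varnothing$, set $g_k=g_{k-1}+\mathrm{Av}_b[\nabla F(z_k)-\nabla F(z_{k-1})]$. Otherwise set $g_k=\hat g_{m_{\ell_k}}(z_k)$.
3. Compute $z_{k+1}$ from $(z_k,g_k)$ by the proximal solver of Lemma 8, with $\vartheta=1/(C_2\kappa^3)$.
4. If $\ell_k\in\{0,\dots,J\}$, replace $a^{\ell_k}$ by $x_{k+1}$.

Spend any remaining queries at the anchor $a^0$ of a uniformly chosen iteration.

### 3.4 Discussion

Informally, the chain forces the clock $s$ to pass through all $M$ stages. At each stage, $w$ must follow an unknown mean $\Theta(v)$, and the dual variable amplifies the estimation error by $\kappa$. Each stage therefore costs order $\kappa^2\sigma^2$ in cumulative error.

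Instance (b) packs $\sqrt\kappa$ times more stages into the same primal distance. An algorithm can avoid this extra cost by moving $y$ ahead while keeping $x$ at an accurate old point. Estimator (4) does this at every scale. The anchor $a^0$ is accurate, rarely refreshed, and receives most queries. Later anchors are closer to $x$, less accurate, and queried less often.

## 4 Complexity Analysis

Assumptions 1–5 follow [1] and are imposed on the whole Euclidean space.

**Assumption 1.** Every $F_i(\cdot\,;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2.** Samples are independent, their gradients are unbiased, and $\mathbb E\|\nabla F_i(z;\xi)-\nabla f_i(z)\|^2\le\sigma^2$, where $\sigma>0$.

**Assumption 3.** With $\Phi^*=\inf\Phi$, the feasible starting point satisfies $\Phi(x_0)-\Phi^*\le\Delta$ and $\|y_0-y^*(x_0)\|^2\le\delta_0$.

**Assumption 4.** $W$ is doubly stochastic and $\|W-\mathbf 1\mathbf 1^\top/n\|_2=\lambda<1$. We write $\rho=1-\lambda$.

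**Assumption 5.** Every $f_i(x,\cdot)$ is $\mu$-strongly concave.

**Assumption 6 (optional).** Every $F_i(x,\cdot\,;\xi)$ is concave.

Put $\omega=1$ when Assumption 6 is imposed, and $\omega=\kappa$ otherwise.

**Theorem 1.** *There are absolute constants $c,C_0>0$ such that the following holds for $\kappa\ge C_0$ and small $\epsilon$.*

*(a) An algorithm that is $(\epsilon,0)$-accurate with $N$ queries on all instances satisfying Assumptions 1–6, in all dimensions, has $N\ge c\kappa^2L\Delta\sigma\epsilon^{-3}$. This holds even if every sample is $\mu$-strongly concave in $y$.*

*(b) Fix $\tau\in(0,1]$. An algorithm that is $(\epsilon,\tau)$-accurate with $N$ queries on all instances satisfying Assumptions 1–5, in all dimensions, has $N\ge c\kappa^{5/2}L\Delta\sigma\epsilon^{-3}$.*

*The hard instances have identical nodes, $\delta_0=0$, and an unconstrained dual variable of dimension one and two, respectively.*

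Let $\mathrm{res}(z)$ be the distance from $\nabla_yf(z)$ to the normal cone of $\mathcal Y$ at $y$. Define

$$H(z)=L(\Phi(x)-\Phi^*)+\|\nabla_xf(z)\|^2+\kappa^2\,\mathrm{res}(z)^2 .$$

**Theorem 2.** *Let Assumptions 1–5 hold. There are absolute constants $c,C_1>0$ such that, for $0<\alpha\le c\rho^3/(\omega\kappa^2)$ and*

$$\eta_x=\frac\alpha L,\qquad \eta_y=24\kappa^{3/2}\eta_x,\qquad \beta=\frac{C_1\omega\kappa^2\alpha^2}{n},\qquad b_0=\Big\lceil\frac1{\beta^2T}\Big\rceil,$$

*iteration (3), initialized as in Section 3.3, satisfies*

$$\frac1{nT}\sum_{t<T}\sum_i\mathbb E\,\mathcal E_1(z_t^{(i)})\lesssim\frac{H(z_0)}{\alpha T}+\frac{\omega\kappa^4\alpha^2\sigma^2}{n^2}.\tag{5}$$

*The same bound holds at the network means.*

**Corollary 1.** *Under Assumptions 1–5, with $\sigma^2\le L\Delta$ and small $\epsilon$, a warm start followed by (3) is $(\epsilon,1)$-accurate with $N=O(\sqrt\omega\,\kappa^2L\Delta\sigma\epsilon^{-3})$ queries and $O(N/n)$ iterations. The cost of the warm start is independent of $\epsilon$.*

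**Theorem 3.** *Under Assumptions 1–5, with $\sigma^2\le L\Delta$ and small $\epsilon$, Algorithm 1 run at a constant multiple of $\epsilon$ is $(\epsilon,0)$-accurate with $O(\kappa^2L\Delta\sigma\epsilon^{-3})$ queries.*

**Corollary 2.** *For $\kappa\ge C_0$, $\sigma^2\le L\Delta$ and small $\epsilon$, the least dimension-free query count for (2) is $\Theta(\kappa^2L\Delta\sigma\epsilon^{-3})$ if $\tau=0$ or Assumption 6 is imposed. Otherwise it is $\Theta(\kappa^{5/2}L\Delta\sigma\epsilon^{-3})$.*

## 5 Conclusion

At high accuracy, the factor $\kappa^3$ for stationarity along the query path can be reduced to $\kappa^2$ and no further. With concave samples, the update rules of DM-HSGD already suffice. With general samples, reaching $\kappa^2$ requires giving up dual tracking. We have not optimized the accuracy threshold or the dependence on $\rho$ in the step-size restriction.

## References

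[1] W. Xian, F. Huang, Y. Zhang, H. Huang. A faster decentralized algorithm for nonconvex minimax problems. NeurIPS, 2021.

[2] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

[3] F. Huang, S. Gao, J. Pei, H. Huang. Accelerated zeroth-order and first-order momentum methods from mini to minimax optimization. JMLR, 2022.

[4] L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.

[5] H. Zhang, M. Zhang, Z. Xu, Y. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex–(strongly) concave minimax optimization. arXiv:2609.21747.

[6] S. Zhang, Q. Wu, J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206.

[7] J. Song, Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex–concave minimax optimization. arXiv:2610.01662.

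[8] X. Zhang, N. S. Aybat, M. Gürbüzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. NeurIPS, 2022.

[9] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Math. Program., 2023.

[10] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML, 2017.

[11] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[12] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim., 2019.

[13] Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. ICML, 2021.

[14] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[15] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. JMLR, 2020.

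[16] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[17] R. Xin, U. Khan, S. Kar. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. ICML, 2021.

[18] D. Feijer, F. Paganini. Stability of primal-dual gradient dynamics and applications to network optimization. Automatica, 2010.

[19] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. ICML, 2020.

# A Proofs

For the upper bounds we divide the objective by $L$, so $L=1$ and $\mu=1/\kappa$. Auxiliary symbols are local to each proof.

## A.1 Basic Lemmas

**Lemma 1.** *The map $y^*$ is $\kappa$-Lipschitz, $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$ is $2\kappa$-Lipschitz, and $\|y-y^*(x)\|\le\kappa\,\mathrm{res}(z)$. Consequently,*

$$\mathcal E_1(z)\le3H(z),\qquad \mathcal E_1(z)\lesssim\mathcal E_1(z')+\kappa^2\|z-z'\|^2.$$

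These are standard consequences of strong concavity and Danskin's theorem; see [19, Lemma 4.3].

**Lemma 2.** *Let $a_t,b_t\ge0$ and $0<c\le1$. If $a_{t+1}\le(1-c)a_t+b_t$, then $\sum_{t\le T}a_t\le(a_0+\sum_{t<T}b_t)/c$. Also, $\lambda^2(a+b)^2\le\lambda a^2+b^2/\rho$.*

These follow from summing a geometric series and from convexity of the square.

**Lemma 3.** *Put $q_i=\langle z'-z,A_i(z')-A_i(z)\rangle+2\|x'-x\|^2$. Then $q_i\ge\|x'-x\|^2+\mu\|y'-y\|^2$. For $0<\gamma\le1/\kappa$,*

$$\gamma\,\mathbb E\|\nabla_xF_i(z')-\nabla_xF_i(z)\|^2+\mathbb E\|\nabla_yF_i(z')-\nabla_yF_i(z)\|^2\le5\omega q_i.$$

*Proof.* Let $B=f_i(z)+\langle\nabla_yf_i(z),y'-y\rangle-f_i(x,y')$, and define $B'$ by exchanging $z$ and $z'$. Both are at least $\frac\mu2\|y'-y\|^2$. The inner product in $q_i$ equals

$$B+B'+[f_i(x',y)-f_i(z)-\langle\nabla_xf_i(z),x'-x\rangle]+[f_i(x,y')-f_i(z')-\langle\nabla_xf_i(z'),x-x'\rangle].$$

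Each bracket is at least $-\frac12\|x'-x\|^2$. Thus $q_i\ge\|x'-x\|^2+B+B'$, which proves the first claim.

Since $\|z'-z\|^2\le\kappa q_i$, the second claim is immediate for $\omega=\kappa$. Under Assumption 6, the standard inequality for smooth concave functions gives $\mathbb E\|\nabla_yF_i(x,y')-\nabla_yF_i(x,y)\|^2\le2B$. The $y$-term is therefore at most $2\|x'-x\|^2+4B\le4q_i$. The $x$-term is at most $\gamma\kappa q_i\le q_i$. ∎

## A.2 Key Intermediate Results

**Lemma 4.** *The function $h_U$ is $O(1)$-smooth and $h_U(0)-\inf h_U\le3K$. If $\zeta=U^\top\varrho(u)$ has $\zeta_K\le1/2$, then $\|\nabla h_U(u,s)\|\ge1/256$.*

*Proof.* Almost everywhere, each row of $\nabla^2h$ has a bounded number of nonzero entries, all bounded. Also $\|\nabla_\zeta h\|\lesssim\sqrt K$. The map $\varrho$ is 1-Lipschitz and its Jacobian is $O(1/R)$-Lipschitz. This proves smoothness. The gap follows from $h(0)\le0$ and $h\ge-\frac14-2K-\frac K4$.

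If $\|u\|>R$, the quadratic term makes the gradient norm at least $1$, by the choice of $R$. Otherwise $\varrho(u)=u$. We have

$$\Big|\partial_sh-\sum_{k\in\mathbb Z}S'(s-k)(1-2a_k)\Big|\le\frac14.$$

For $k=\lfloor s\rfloor$, the sum is a convex combination of $1-2a_k$ and $1-2a_{k+1}$. Hence $|\partial_sh|\ge1/4$ if both $a$'s equal $1$, or if both are at most $1/4$.

In the remaining case, write $\{i,j\}=\{k,k+1\}$ with $a_i>1/4$ and $a_j<1$. Since $a_K=0$, we have $1\le j\le K$, and $\zeta_j<1$. Every term of $h$ is nonincreasing in $\zeta_j$. The $j$-th $\Gamma$-term has derivative at most $-1/128$ when $\zeta_j\ge-1$, and $\psi'(\zeta_j)\le-1/2$ otherwise. So the derivative of $h_U$ along the $j$-th column of $U$ is at most $-1/128+\zeta_j/256\le-1/256$. ∎

**Lemma 5.** *Let $U$ be uniformly random and $d\ge K+72NKR^2$. An algorithm makes $N$ value-and-gradient queries $(u_t,s_t)$ to $h_U$, using side randomness independent of $U$. With probability at least $7/8$, the following holds: if some query has $\|\nabla h_U\|<1/256$, then there are $t_1<\dots<t_K$ with $|s_{t_k}-k|<3$.*

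*Proof.* Consider a simulated run in which the first $m$ columns are known, initially $m=0$. Answer each query after replacing $a_i$ and $\psi(\zeta_i)$ by zero for $i>m$. An unknown column then occurs only through $\Gamma(s-m-1)a_mS(\zeta_{m+1}/2)$. Reveal column $m+1$ exactly when $m<K$ and $|s-m-1|<3$. The answer depends only on revealed columns.

Conditionally on the simulated history, each unknown column is uniform on the unit sphere orthogonal to the known ones. Since $\|\varrho\|\le3R/2$, Chebyshev's inequality gives $\Pr(|\zeta_i|\ge1/2)\le9R^2/(d-K)$ for each query and each column unknown before it.

By a union bound, none of these events occurs with probability at least $7/8$. The simulated and true runs then agree. By Lemma 4, a small gradient can occur only after all $K$ columns have been revealed. ∎

**Lemma 6.** *There is an absolute $C_0\ge1$ such that, for valid $\theta$, both instances have $C_0$-smooth samples, variance at most $C_0^2$, and $\nu$-strongly concave means. In (a), every sample is $\nu$-strongly concave. Moreover, $y^*(0)=0$, $\Phi(0)-\Phi^*\le3Kr^2$, and*

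$$\|\nabla\Phi(x)\|\ge\frac r2\|\nabla h_U(u/r,s/r)\|,\qquad \|\nabla\Phi(x)\|\ge\frac13\min\Big\{1,\frac{|w-\Theta(v)|}\nu\Big\}.\tag{6}$$

*If $|p-v|>2$, then $\|\nabla\Phi(x)\|^2+\tau\|y-y^*(x)\|^2\ge\tau$.*

*Proof.* The functions $\chi$ and $\Xi$ and their first two derivatives are bounded by absolute constants. This and Lemma 4 give smoothness and the variance bound.

In (a), $|\Xi|\le1$ and $|\chi''|\le\mathbf 1_{|q|>1}$, so $\partial_q^2F^a\le-2\nu$. In (b), the Hessian of $\chi(q)\Theta(p)$ has norm at most $(\pi+\frac32\pi^2)\|\theta\|_\infty\le\nu$. This proves strong concavity.

The dual gradient vanishes at the origin, so $y^*(0)=0$ and $\Phi(0)=r^2h_U(0)$. Choosing $q=0$ and $p=v$ shows $\Phi\ge r^2h_U(u/r,s/r)$, which gives the gap.

Validity gives $|\Theta'|\le\nu$. In (b), optimality gives $2\nu(p^*-v)=-\chi(q^*)\Theta'(p^*)$. Thus in both instances

$$|p^*-v|\le|q^*|,\qquad \partial_w\Phi=q^*,\qquad \partial_s\Phi=r(\partial_sh_U)(u/r,s/r)-g\chi(q^*)\Theta'(p^*).$$

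The last term has magnitude at most $|q^*|$, which proves the first inequality in (6).

If $|q^*|\le1$, then $2\nu q^*=w-\Theta(p^*)$, so $|w-\Theta(v)|\le3\nu|q^*|$. This proves the second. Finally, $|p-v|>2$ implies $|p-p^*|+|q^*|>2$. ∎

An algorithm may learn about one stage cheaply from neighboring stages. The next lemma shows that this cannot lower the total cost, in any order of visits.

**Lemma 7.** *Let $j_1,j_2,\dots$ be a finite sequence of integers, let $B\ge1$, and put $m_t=\#\{t'<t:|j_{t'}-j_t|\le3\}$. If $M$ different integers each occur at least $B$ times, then $\sum_t(B+m_t)^{-1}\ge M/(14e^4)$.*

*Proof.* Let $n_j$ be the current number of visits to $j$, and put $r_j=\ln(1+n_j/B)$. Track the length of $\bigcup_j[j-r_j,j+r_j]$. It starts at zero and ends at least $M$, because $\ln2>1/2$.

A visit to $j$ raises $r_j$ by at most $1/(B+n_j)\le1$. If some $i$ with $|i-j|\le3$ has $r_i\ge r_j+4$, the union does not change. Otherwise $B+m_t\le7e^4(B+n_j)$, so the length grows by at most $14e^4/(B+m_t)$. ∎

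For the upper bounds, write $\|z\|_\mu^2=\|x\|^2+\mu\|y\|^2$. Let $\mathrm{sad}(x,e)$ be the saddle point of

$$f(z')+\langle e,z'\rangle+\|x'-x\|^2\quad\text{over }z'\in\mathbb R^{d_1}\times\mathcal Y.$$

Put $\hat z(x)=\mathrm{sad}(x,0)$. Its first component $\hat x(x)$ minimizes $\Phi+\|\cdot-x\|^2$, and its second is $y^*(\hat x(x))$. By Lemma 3, the saddle operator is 1-strongly monotone in $\|\cdot\|_\mu$. Hence

$$\|\mathrm{sad}(x,e)-\mathrm{sad}(x',e')\|_\mu\le2\|x-x'\|+\sqrt\kappa\|e-e'\|.\tag{7}$$

**Lemma 8 (Proximal solver).** *Given feasible $z$, a vector $g=\nabla f(z)+e$, and $\vartheta\in(0,1]$, let $\tilde z=\mathrm{sad}(x,e)$. With a number of queries depending only on $n,\kappa,\vartheta$, one can compute $z^+$ with $\mathbb E\|z^+-\tilde z\|^2\le\vartheta\|z-\tilde z\|^2$. Every query point has mean-square distance at most $\|z-\tilde z\|^2$ from $\tilde z$.*

*Proof.* Starting from $z$, run projected gradient descent-ascent with step $s=\vartheta\mu/11$ and the estimate

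$$g+\mathrm{Av}_1[\nabla F(z')-\nabla F(z)]+(2(x'-x),0).$$

It is unbiased for the gradient of the saddle objective, with variance at most $\|z'-z\|^2$. The saddle operator is $\mu$-strongly monotone and 3-Lipschitz. The mean-square distances $D_j$ to $\tilde z$ therefore satisfy

$$D_{j+1}\le(1-2s\mu+11s^2)D_j+2s^2D_0\le(1-s\mu)D_j+s\mu\tfrac{2\vartheta}{11}D_0.$$

Stop after $\lceil(s\mu)^{-1}\ln(2/\vartheta)\rceil$ steps. ∎

**Lemma 9 (Warm start).** *One can compute a feasible $z$ with $\mathbb EH(z)\lesssim\Delta$. The number of queries and their total expected error $\mathcal E_1$ are bounded in terms of $n,\kappa,\sigma,\Delta,\delta_0$.*

*Proof.* Let $\hat z=\hat z(x_0)$. Then $\Phi(\hat x)\le\Phi(x_0)$, $\|\hat x-x_0\|^2\le\Delta$, and $\|\nabla_xf(\hat z)\|^2\le4\Delta$. Also $\|z_0-\hat z\|^2\le2\delta_0+3\kappa^2\Delta$.

A sufficiently large batch at $z_0$, followed by Lemma 8, gives $z'$ with $\mathbb E\|z'-\hat z\|^2\le\Delta/\kappa^2$, by (7). Next estimate $\nabla_yf(z')$ by a vector $g'$ whose error $e'$ has mean square at most $\Delta/\kappa^2$. Return $z=(x',P_{\mathcal Y}(y'+g'))$.

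Nonexpansiveness gives $\|y-\hat y\|\le2\|z'-\hat z\|+\|e'\|$. Since $y'+g'-y$ is normal to $\mathcal Y$ at $y$, we have $\mathrm{res}(z)\le2\|y-y'\|+\|e'\|$. Smoothness of $f$ and $\Phi$ now gives $\mathbb EH(z)\lesssim\Delta$. Lemma 1 and $\mathcal E_1(z_0)\le4\kappa\Delta+\delta_0$ bound the query errors. ∎

## A.3 Proofs of the Main Theorems

### Proof of Theorem 1

**Parameters.** Take $\nu=C_0/\kappa$, and replace $F(z)$ by $\frac{\sigma^2}{C_0L}F(Lz/\sigma)$. By Lemma 6, the scaled instance has the required $L,\mu,\sigma$.

It suffices to work with the unscaled instance, with accuracy $\epsilon'=C_0\epsilon/\sigma$, gap $\Delta'=C_0L\Delta/\sigma^2$, and error $\mathcal E=\|\nabla\Phi\|^2+\tau\|y-y^*\|^2$. We must show $N\gtrsim g\nu^{-2}\Delta'/\epsilon'^3$, so we may assume $N\le\epsilon'^{-4}$. Set

$$r=1024\epsilon',\qquad K=\Big\lfloor\frac{\Delta'}{3r^2}\Big\rfloor,\qquad M=\lfloor grK\rfloor-1,\qquad B=\Big\lfloor\frac1{2gr}\Big\rfloor.$$

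Then $M\asymp g\Delta'/\epsilon'$, and both $M$ and $B$ grow in proportion to $1/\epsilon'$.

Draw $U$ as in Lemma 5. Independently draw each $(1+\theta_j)/2$ from $\mathrm{Beta}(B,B)$. Then $\theta_j$ is distributed as the median of $2B-1$ uniform variables on $[-1,1]$. Hoeffding's inequality gives

$$\Pr(|\theta_j|>\nu/20)\le2e^{-B\nu^2/800}.$$

**Posterior.** At query $t$, reveal the coins $\xi_j$ of its sample with $|j-p_t|<1$. Together with $U$, they determine the answer. Let $\mathcal F_t$ be generated by $U$, the algorithm's seed, and the coins revealed so far.

Query $t$ is $\mathcal F_{t-1}$-measurable. Adaptive selection contributes no $\theta$-dependent factor to the likelihood, so the posteriors of the $\theta_j$ are independent Beta laws. Reusing a coin adds no observation.

Let $\mathcal G$ be the event that $\theta$ is valid and all posterior means stay in $[-\frac12,\frac12]$. A posterior mean can leave this interval only if $\Pr(|\theta_j|>\nu/20\mid\mathcal F_t)>1/4$. Doob's maximal inequality therefore gives

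$$\Pr(\mathcal G^c)\le\varpi:=10Me^{-B\nu^2/800}.$$

**Cost of a query.** The *stage* of a real number is its nearest integer in $\{0,\dots,M+1\}$. Record a visit to the stage $j_t$ of $v_t$. Call the query *stray* if $|p_t-v_t|>2$, and in that case record a second visit, to the stage of $p_t$. Instance (a) has no stray queries.

Let $m_t$ count earlier visits within distance $3$ of $j_t$. At most $m_t$ coins with mean $\theta_{j_t}$ have been seen before query $t$.

Suppose $1\le j_t\le M$ and the current posterior means lie in $[-\frac12,\frac12]$. The two Beta parameters of $\theta_{j_t}$ are then comparable, so Stirling's formula bounds its density by $O(\sqrt{B+m_t})$. Since $\phi(v_t-j_t)\ge1/2$ and the posteriors are independent, $\Theta(v_t)$ has the same density bound.

Put $\ell_t=\min\{1,(w_t-\Theta(v_t))^2/\nu^2\}$. For small $\epsilon$ we have $B\ge\nu^{-2}$, and the density bound gives

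$$\mathbb E[\ell_t\mid\mathcal F_{t-1}]\gtrsim\frac{\nu^{-2}}{B+m_t}.\tag{8}$$

**Number of visits.** For valid $\theta$, accuracy and Markov's inequality imply that some query has $\|\nabla\Phi\|<2\epsilon'$ with probability at least $3/4$. By (6), that query has $\|\nabla h_U\|<1/256$.

Each stage $1,\dots,M$ is an interval of length $1/(gr)$ in the variable $s/r$. It contains at least $B$ of the windows $(k-3,k+3)$ with $1\le k\le K$. By Lemma 5, with probability at least $1/2$, the event $\mathcal G$ holds and all these stages receive at least $B$ visits.

Apply Lemma 7 on this event. Visits to stages $0$ and $M+1$ contribute at most $2+2\ln(2N)=o(M)$ to its sum. Each second visit contributes at most $1/B$. Hence

$$\sum_{t:\,1\le j_t\le M}\frac1{B+m_t}+\frac{\#\{\text{stray queries}\}}B\gtrsim M.\tag{9}$$

For valid $\theta$, Lemma 6 gives $10\,\mathcal E(z_t)\ge\ell_t+\tau\mathbf 1\{t\text{ is stray}\}$. In (b), $\tau\ge\nu^{-2}/B$ for small $\epsilon$. Combining (8) and (9),

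$$10N\epsilon'^2\ge\mathbb E\sum_t\big(\ell_t+\tau\mathbf 1\{t\text{ is stray}\}\big)-2N\varpi\ge c\nu^{-2}M-2N\varpi.$$

Since $N\varpi\to0$, we obtain $N\gtrsim g\nu^{-2}\Delta'/\epsilon'^3$. Undoing the scaling proves both parts. ∎

### Proof of Theorem 2

Put $\eta=\eta_y$, $\gamma=\eta_x/\eta_y=\kappa^{-3/2}/24$, and $H=H(z_0)$. In this proof $z$ denotes $(x/\sqrt\gamma,y)$, and the $x$-components of $A_i,g,d$ are multiplied by $\sqrt\gamma$. The symbol $x$ keeps its meaning. Each $A_i$ remains 1-Lipschitz with variance at most $\sigma^2$, and $q_i$ is unchanged.

Capital letters stack the nodes' vectors, so

$$Z_{t+1}=P(B_t),\qquad B_t=W(Z_t-\eta D_t),\qquad \bar D_t=\bar G_t.$$

Use the norm $|Z|^2=\frac1n\sum_i\mathbb E\|z^{(i)}\|^2$ and its inner product, and write $Z^\perp=Z-\bar Z$. Sums run over $t<T$. For the analysis, extend the run by one iteration.

Let $Q_t$ be the node average of $\mathbb Eq_i$ for the pair $(z_t^{(i)},z_{t+1}^{(i)})$, and put

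$$\mathsf Q=\sum_tQ_t,\qquad \mathsf X=\sum_t|X_{t+1}-X_t|^2,\qquad \mathsf N=\omega\mathsf Q+\beta^2\sigma^2T.$$

These quantities are finite. For $c$ small relative to $C_1$, we have $\eta\le\rho$, $\alpha\le1/(4\kappa)$ and $n\beta\le\rho^4$. Until Step 4, implied constants do not depend on $C_1$ or $c$.

**Step 1: Estimation and consensus.** Let $e_t^{(i)}=g_t^{(i)}-A_i(z_t^{(i)})$. Then $E_{t+1}=(1-\beta)E_t+R_t$, where the rows of $R_t$ are conditionally independent and centered. Lemma 3 gives $|R_t|^2\le2\beta^2\sigma^2+10\omega Q_t$. Also $|E_0|^2\le\beta^2\sigma^2T$.

Write $G_t'=G_{t+1}-G_t$. Its $i$-th row is

$$A_i(z_{t+1}^{(i)})-A_i(z_t^{(i)})-\beta e_t^{(i)}+R_t^{(i)}.\tag{10}$$

Lemmas 2 and 3 yield

$$\sum|E_t|^2\lesssim\frac{\mathsf N}\beta,\qquad\sum|\bar E_t|^2\lesssim\frac{\mathsf N}{n\beta},\qquad\sum|G_t'|^2\lesssim\mathsf N.$$

We have $D_0^\perp=Z_0^\perp=0$ and $|D_{t+1}^\perp|\le\lambda(|D_t^\perp|+|G_t'|)$. Nonexpansiveness of $P$ gives $|Z_{t+1}^\perp|\le|B_t^\perp|\le\lambda(|Z_t^\perp|+\eta|D_t^\perp|)$. Therefore, including the term $t=T$,

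$$\sum|D_t^\perp|^2\lesssim\frac{\mathsf N}{\rho^2},\qquad\sum\big(|Z_t^\perp|^2+|B_t^\perp|^2\big)\lesssim\frac{\eta^2\mathsf N}{\rho^4}.\tag{11}$$

**Step 2: Movement.** Put $S_t=Z_{t+1}-Z_t$ and $D_t'=D_{t+1}-D_t$. Nonexpansiveness and Lemma 2 give

$$|S_{t+1}|^2\le|W(S_t-\eta D_t')|^2\le|\bar S_t-\eta\bar G_t'|^2+\lambda|S_t^\perp|^2+\frac{\eta^2}\rho|D_t'^\perp|^2.$$

Use $\langle\bar S_t,\bar G_t'\rangle=\langle S_t,G_t'\rangle-\langle S_t^\perp,G_t'\rangle$ and Young's inequality to obtain

$$|S_{t+1}|^2\le|S_t|^2-2\eta\langle S_t,G_t'\rangle+\frac{\eta^2}\rho\big(2|G_t'|^2+|D_t'^\perp|^2\big).$$

By (10), $\langle S_t,G_t'\rangle=Q_t-2|X_{t+1}-X_t|^2-\beta\langle S_t,E_t\rangle$. By Lemma 3, $2\beta\langle S_t,E_t\rangle\le Q_t+\beta^2|E_t|^2/\gamma$.

Since $P(z_0+\eta\mathbf n)=z_0$ for every normal vector $\mathbf n$ at $z_0$, we also have

$$|S_0|^2/\eta\le\eta\big(\gamma\|\nabla_xf(z_0)\|^2+\mathrm{res}(z_0)^2+|\bar E_0|^2\big)\le24\alpha H+\eta\mathsf N.$$

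Telescoping gives

$$\mathsf Q\le24\alpha H+4\mathsf X+O(\beta/\gamma+\eta/\rho^3)\,\mathsf N.\tag{12}$$

**Step 3: Tracking and descent.** Put $b_t=\bar d_t-A(\bar z_t)$. Let $y^+$ be the dual part of $P(\bar z_t-\eta\bar d_t)$, and put $r_t=\bar y_{t+1}-y^+$. Then $\mathbb E\|r_t\|^2\le|B_t^\perp|^2$, and optimality of the projection gives

$$\mathrm{res}(\bar x_t,y^+)\le\|b_t\|+(1+1/\eta)\|y^+-\bar y_t\|.$$

Write $\bar x_{t+1}=\bar x_t-\alpha\bar v_t$. By Lemma 1 and $\gamma^{-1/2}\le5\kappa$, both $\|\bar y_t-y^*(\bar x_t)\|$ and $\|\bar v_t-\nabla\Phi(\bar x_t)\|$ are at most

$$\varepsilon_t=\frac{3\kappa}\eta\|\bar y_{t+1}-\bar y_t\|+6\kappa\big(\|b_t\|+\|r_t\|/\eta\big).$$

Let $\mathsf Y=\sum\mathbb E\varepsilon_t^2$. Step 1 gives $\sum\mathbb E(\|b_t\|+\|r_t\|/\eta)^2\lesssim\mathsf N/(n\beta)$, and Lemma 3 gives $\mathbb E\|\bar y_{t+1}-\bar y_t\|^2\le\kappa Q_t$. Hence

$$\alpha^2\mathsf Y\le\frac{\mathsf Q}{32}+O\Big(\frac{\mathsf N}{C_1\omega}\Big).\tag{13}$$

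Smoothness of $\Phi$ gives

$$\Phi(\bar x_{t+1})\le\Phi(\bar x_t)-\frac\alpha2\|\nabla\Phi(\bar x_t)\|^2-\frac\alpha4\|\bar v_t\|^2+\frac\alpha2\varepsilon_t^2.\tag{14}$$

Summing (14) and using (11), we get $\mathsf X\le4\alpha H+2\alpha^2\mathsf Y+O(\eta^2/\rho^4)\mathsf N$.

**Step 4: Closing the estimates.** Substitute this bound and (13) into (12):

$$\omega\mathsf Q\lesssim\omega\alpha H+\Big(\frac1{C_1}+\frac{\omega\beta}\gamma+\frac{\omega\eta}{\rho^3}\Big)\mathsf N.$$

The last two coefficients are at most $24C_1c^2$ and $24c$. Choose $C_1$ large and then $c$ small. It follows that $\mathsf N\lesssim\omega\alpha H+\beta^2\sigma^2T$, and so

$$\mathsf Y\lesssim\frac{\mathsf N}{\omega\alpha^2}\lesssim\frac H\alpha+\frac{\omega\kappa^4\alpha^2\sigma^2T}{n^2}.\tag{15}$$

Together with (14), this proves (5) at the means. By (11), $\kappa^2\sum|Z_t^\perp|^2\lesssim\mathsf N/(\omega\alpha^2)$, so Lemma 1 transfers the bound to the local points. ∎

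### Proof of Corollary 1

Apply Lemma 9, and then Theorem 2 with

$$\alpha=\frac{n\epsilon}{\sqrt\omega\,\kappa^2\sigma},\qquad T=\Big\lceil\frac\Delta{\alpha\epsilon^2}\Big\rceil.$$

The expectation of the right side of (5) is $O(\epsilon^2)$. Apart from the initial batch, each local iterate is queried at most twice.

Since $\sigma^2\le\Delta$, we have $(b_0-1)/T\le(\beta T)^{-2}\lesssim\epsilon^2/\Delta$. Also $\mathbb E\,\mathcal E_1(z_0)\lesssim\Delta$. Thus all queries together, including the warm start, have expected error $O(nT\epsilon^2)$ for small $\epsilon$. There are at least $nT$ queries. Keep the first $nT$ and rescale $\epsilon$.

For later use, (14) and (15) also give $\mathbb E\Phi(\bar x_t)-\Phi^*\lesssim\Delta$ for every $t\le T$. ∎

### Proof of Theorem 3

The initial run has total expected error $o(1/\epsilon)$. Its output satisfies $\mathbb E\,\mathcal E_1(z_0)\lesssim\epsilon^{4/3}$ and $\mathbb E\Phi(x_0)-\Phi^*\lesssim\Delta$.

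Write $a_k^l$ for the anchors at the start of step $k$, with $a_k^{J+1}=x_k$. Define

$$e_k=g_k-\nabla f(z_k),\qquad u_k=\|z_k-\hat z(x_k)\|_\mu,\qquad r_k=\|z_{k+1}-\hat z(x_k)\|_\mu,$$
$$V_k=\sigma^2+\sum_{l=0}^J5^l\|a_k^{l+1}-a_k^l\|^2.$$

Conditionally on the past, $\hat g_m(z_k)$ is unbiased with variance at most $V_k/m$.

Let $\mathsf E,\mathsf U,\mathsf R,\mathsf Z,\mathsf V$ be the sums over $k<T$ of the expectations of $\|e_k\|^2$, $u_k^2$, $r_k^2$, $\|z_{k+1}-z_k\|_\mu^2$ and $V_k$, respectively. They are finite.

Strong convexity gives $\|\hat x(x_0)-x_0\|\le\|\nabla\Phi(x_0)\|$. For small $\epsilon$, it follows that

$$\mathbb Eu_0^2\le\Delta,\qquad\mathbb E\|\nabla\Phi(x_0)\|^2\le\varsigma\Delta.\tag{16}$$

We also take $\epsilon$ small enough that the probabilities in step 1 of the algorithm sum to at most one, and every batch size in step 2 exceeds $n$.

**Step 1: Movement.** Let $\Psi(x)=\min_{x'}\{\Phi(x')+\|x'-x\|^2\}$, so $\Phi^*\le\Psi\le\Phi$. Testing the minimum for $\Psi(x_{k+1})$ at $\hat x(x_k)$ gives

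$$\Psi(x_{k+1})\le\Psi(x_k)-\|\hat x(x_k)-x_k\|^2+r_k^2.$$

Hence $\sum\mathbb E\|x_{k+1}-x_k\|^2\lesssim\Delta+\mathsf R$. By (7), $u_{k+1}\le r_k+2\|x_{k+1}-x_k\|$. Also $\|z_{k+1}-z_k\|_\mu\le u_k+r_k$. Therefore

$$\mathsf U+\mathsf Z\lesssim\Delta+\mathsf R.\tag{17}$$

Let $\tilde z_k=\mathrm{sad}(x_k,e_k)$. By (7) and Lemma 8, the expectation over the solver satisfies

$$\kappa^2\,\mathbb E\|z_{k+1}-\tilde z_k\|^2\le\frac2{C_2}\big(u_k^2+\kappa\|e_k\|^2\big).\tag{18}$$

Another application of (7) gives $\mathsf R\lesssim\kappa\mathsf E+\mathsf U/C_2$.

**Step 2: Variance.** Put $d_k=\|x_k-a_k^l\|$, so $d_0=0$. The draw $\ell_k$ is independent of $d_k$, and $d_{k+1}=0$ when $\ell_k=l$. Young's inequality gives

$$\mathbb Ed_{k+1}^2\le(1-p_l/2)\,\mathbb Ed_k^2+\frac3{p_l}\mathbb E\|x_{k+1}-x_k\|^2.$$

So $\sum_k\mathbb Ed_k^2\le6\mathsf Z/p_l^2$. Summing over $l$ yields

$$\varsigma^2\mathsf V\lesssim T\epsilon^2+\mathsf Z\sum_l(5/9)^l\lesssim\Delta+\mathsf Z.$$

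Let $p=p_*+\sum_{l=0}^Jp_l\ge\kappa\varsigma$. Every $m_l$ is at least $m_*/4$. Thus

$$\mathbb E\|e_k\|^2\le(1-p)\mathbb E\|e_{k-1}\|^2+\frac\kappa b\,\mathbb E\|z_k-z_{k-1}\|_\mu^2+\frac{4p}{m_*}\mathbb EV_k.$$

Since $\mathbb E\|e_{-1}\|^2\le\sigma^2/m_0$, Lemma 2 gives $\kappa\mathsf E\lesssim(\Delta+\mathsf Z)/C_2$ for small $\epsilon$.

Combining this with Step 1 gives $\mathsf R\lesssim(\Delta+\mathsf R)/C_2$. The implied constants so far do not depend on $C_2$. Choosing it large, we conclude that

$$\mathsf U+\mathsf Z+\kappa\mathsf E+\varsigma^2\mathsf V\lesssim\Delta.\tag{19}$$

**Step 3: Accuracy of the anchors.** Optimality of $\tilde z_k$, Lemma 1 and (7) give

$$\|\nabla\Phi(\tilde x_k)\|\le2\|\tilde x_k-x_k\|+2\kappa\|e_k\|\le2u_k+4\kappa\|e_k\|.$$

By (18), the expectation of $\|\nabla\Phi(x_{k+1})\|^2$ over the solver is $O(u_k^2+\kappa^2\|e_k\|^2)$. Hence

$$\sum_k\mathbb E\|\nabla\Phi(x_k)\|^2\lesssim\kappa\Delta.\tag{20}$$

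Given the past and $\ell_k=l$, the same quantity has expectation $O(u_k^2+\kappa^2V_k/m_l)$. Therefore

$$\mathbb E\|\nabla\Phi(a_{k+1}^l)\|^2\le(1-p_l)\,\mathbb E\|\nabla\Phi(a_k^l)\|^2+O(p_l)\,\mathbb E\big(u_k^2+\kappa^2V_k/m_l\big).$$

By Lemma 2, (16) and (19),

$$\sum_k\mathbb E\|\nabla\Phi(a_k^l)\|^2\lesssim4^l\Delta\qquad(0\le l\le J).\tag{21}$$

**Step 4: Total error.** We sum the expected error $\mathcal E_0$ over each kind of query.

- **Refreshes.** A refresh of size $m$ makes $O(m/5^l)$ queries with primal point $a^l$, for $0\le l\le J+1$. Its size is independent of the current points, and $p_*m_*+\sum_{l=0}^Jp_lm_l\lesssim\kappa^2/\varsigma$. By (20) and (21), refreshes contribute at most a constant times
$$\frac{\kappa^2}\varsigma\Big(\sum_l(4/5)^l\Delta+5^{-J}\kappa\Delta\Big)\lesssim\frac{\kappa^2\Delta}\varsigma.$$
- **Difference batches.** By (20), they contribute $O(b\kappa\Delta)=O(\kappa^2\Delta/\varsigma)$.
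- **The batch for $g_{-1}$.** By (16), it contributes $O(m_0\varsigma\Delta)=O(\kappa^2\Delta/\varsigma)$.
- **Solver queries.** By Lemmas 1 and 8 and (19), they contribute at most $C(n,\kappa)\Delta=o(1/\epsilon)$.

The total is $O(\kappa^2\Delta\sigma/\epsilon)$. By (21), each query made after the last iteration has expected error $O(\Delta/T)=O(\epsilon^2)$.

Stop after $N=\lceil\kappa^2\Delta\sigma\epsilon^{-3}\rceil$ queries. Errors are nonnegative, so truncating the run can only lower their sum. The first $N$ queries thus have total expected error $O(N\epsilon^2)$. Rescaling $\epsilon$ and restoring $L$ proves the theorem. ∎

Corollary 2 follows from Theorem 1, Corollary 1 and Theorem 3, since $\mathcal E_0\le\mathcal E_\tau\le\mathcal E_1$. ∎
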